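\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Short Proofs of the Observability Criterion and the Generic Steiner Tree Criterion for Defense Against False-data Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Securing selected meters can shield chosen state variables of a power system from undetectable false-data injection. The main theorem of Bi and Zhang says that, in the DC model, this happens exactly when those variables are observable from the secured meters. From it they derive the equivalence of optimal protection with a Steiner tree problem. Both arguments rest on an unproved assertion about observable subnetworks, and the second also invokes the spanning tree theorem of Krumpholz, Clements and Davis. In this paper, we note that the main theorem follows, for every measurement matrix, from one standard substitution. We then give a short self-contained proof of the Steiner tree equivalence for generic line susceptances and at most one injection meter per bus. The key step perturbs a single line, chosen by a minimum principle. The generic spanning tree theorem comes out as a special case. A four-bus network shows that both the assertion and the equivalence can fail without genericity.
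\end{abstract}

\section{Introduction}
\subsection{Motivations and summary of contributions}
\IEEEPARstart{A}{control} center infers the state of a power grid from meter readings, and screens the readings by testing the estimation residual \cite{Abur}. Liu \emph{et al}.\ \cite{Liu} found that coordinated false data can shift the estimate and leave the residual unchanged. An operator can respond by securing some of the meters. Since this is costly, it matters which meters are needed to defend a given set of state variables.

Bi and Zhang \cite{BZ} answered this question in two stages. Their main theorem \cite[Theorem 1]{BZ} identifies protection with observability. They then identify optimal protection with a \emph{minimum measured Steiner tree} (MMST) problem, on which their algorithms are built. Both stages use the following assertion, which opens the proof of their theorem and is not justified there.
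\begin{quote}
(A) State variables that are observable from a set of meters lie in an observable subnetwork formed by some of those meters.
\end{quote}
The difficulty in (A) is that an injection meter involves all the neighbors of its bus. A combination of readings might determine one phase angle because the other angles cancel, while these remain undetermined.

In this paper, we remove (A) from the first stage and give an elementary proof of the form needed in the second. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{BZ} at full strength in three sentences (Theorem 1). The proof uses no graph and no rank computation. It is standard linear algebra, and our point is that nothing more is required.
\item We prove (A) and the MMST equivalence for generic susceptances, with at most one injection meter per bus (Lemma 1, Theorem 2 and Corollary 1). The proof consists of one perturbation, one determinant expansion and the fact that a forest with an edge has a leaf. It quotes no result from observability theory.
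\item We show that (A) and the MMST equivalence, which \cite{BZ} states without a genericity hypothesis, fail on a four-bus network with unit susceptances. That hypothesis therefore cannot simply be dropped.
\end{itemize}

\subsection{Related works}
When all state variables are to be defended, the link between protection and observability is due to Bobba \emph{et al}.\ \cite{Bobba}; see also Kosut \emph{et al}.\ \cite{Kosut}. A rank test for a subset of the variables was given in \cite{BZ11}. The substitution in our proof of Theorem 1 is the usual identifiability argument for linear models, and \cite{BZ} already uses it for one of the two implications.

The characterization of full observability by spanning trees is due to Krumpholz \emph{et al}.\ \cite{KCD}. It is used as a cited result in \cite{BZ} and in later security studies \cite{Sanjab,Sou}. That it concerns almost all line parameters, rather than all of them, is well known and is made explicit in \cite{Sou}. The survey \cite{BZ16} restates the Steiner tree reduction without proving (A).

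The closest relatives of Lemma 1 come from the study of partially observable networks. Clements \emph{et al}.\ \cite{CKD} compute maximal observable subnetworks, and Monticelli and Wu \cite{MW} find observable islands by discarding injections that meet unobservable branches. Lemma 1 expresses a similar principle for minimal defending sets, and we claim no priority for the principle. What we have not seen elsewhere is its proof by perturbing one line. The choice of that line is the discrete minimum principle \cite{DS}, and our determinant expansion is familiar from proofs of the matrix-tree theorem.

Section II sets up the model, and Section III contains the proofs. Section IV discusses non-generic susceptances, and Section V concludes.

\section{Preliminary}
\subsection{DC measurement model}
A power network is a connected loopless graph $G=(\cV,\mathcal{E})$ on $n+1\geq 2$ buses, with a reference bus $R$. The unknown phase angles are indexed by $\cI=\cV\setminus\{R\}$. Every vector indexed by $\cI$ is extended to $\cV$ by the value $0$ at $R$. Each edge $e$ has a susceptance $b_e$, the reciprocal of its reactance.

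In state $\boldsymbol{\theta}$, a \emph{flow meter} on an edge $e=[u,w]$ and an \emph{injection meter} at a bus $u$ read, respectively,
\begin{equation}
\label{readings}
b_e(\theta_u-\theta_w)\quad\text{and}\quad \sum_{f=[u,v]\in\mathcal{E}} b_f(\theta_u-\theta_v).
\end{equation}
As is implicit in \cite{BZ}, a bus carries at most one injection meter. The noiseless readings of the set $\cM$ of all meters form the vector $\bH\boldsymbol{\theta}$. We write $\bH_{\cP}$ for the rows of $\bH$ indexed by $\cP\subseteq\cM$, and $\bH_{\cP,\cS}$ for their restriction to the columns $\cS\subseteq\cI$.

\subsection{Undetectable attacks and protection model}
An undetectable attack adds a vector $\bH\bc$ to the readings, and thereby adds $\bc$ to the estimate \cite{Liu}. If the meters in $\cP$ are secured, the errors available to the attacker form the space
\begin{equation}
K(\cP)=\{\bc\in\mathbb{R}^{\cI} : \bH_{\cP}\bc=\mathbf{0}\}.
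\end{equation}
Following \cite{BZ}, we say that $\cP$ \emph{defends} $\cD\subseteq\cI$ if every $\bc\in K(\cP)$ vanishes on $\cD$. A defending set is \emph{minimal} if none of its proper subsets defends $\cD$. The optimal protection problem is
\begin{equation}
\label{opt}
\underset{\cP\subseteq\cM}{\text{minimize}}\ \ |\cP| \qquad \text{subject to}\ \ \cP \text{ defends } \cD.
\end{equation}

The space $K(\cP)$ has dimension $n-\operatorname{rank}\bH_{\cP}$. Its subspace of vectors that vanish on $\cD$ has dimension $n-|\cD|-\operatorname{rank}\bH_{\cP,\cI\setminus\cD}$. Comparing the two gives the test of \cite{BZ11}: $\cP$ defends $\cD$ if and only if
\begin{equation}
\label{rank}
\operatorname{rank}\bH_{\cP}=\operatorname{rank}\bH_{\cP,\cI\setminus\cD}+|\cD|.
\end{equation}

\subsection{Generic susceptances}
The formulas (\ref{readings}) define $\bH$ for every $\bb\in\mathbb{R}^{\mathcal{E}}$, and each minor of $\bH$ is a polynomial in $\bb$. We call $\bb$ \emph{generic} if the only minors that vanish at $\bb$ are those that vanish identically. The non-generic vectors are the zeros of finitely many nonzero polynomials, so they form a closed set of measure zero. In particular, positive generic vectors exist, and genericity survives small perturbations.

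Each submatrix of $\bH$ has the same rank at all generic $\bb$. By (\ref{rank}), \emph{the sets that defend $\cD$ are the same at all generic $\bb$}.

\section{Characterizations of State Variable Protection}
We first prove the observability criterion and the generic form of (A). We then turn to Steiner trees.

\subsection{Observability and state variable protection}
\textbf{Definition 1: (observability)} A set $\cD\subseteq\cI$ is \emph{observable} from $\cP$ if any two states $\bar{\boldsymbol{\theta}},\dot{\boldsymbol{\theta}}$ with $\bH_{\cP}\bar{\boldsymbol{\theta}}=\bH_{\cP}\dot{\boldsymbol{\theta}}$ agree on $\cD$.

\textbf{Theorem 1} (\cite[Theorem 1]{BZ})\textbf{:} For any real measurement matrix $\bH$, a set of meters $\cP$ defends $\cD$ if and only if $\cD$ is observable from $\cP$.

\emph{Proof:} Two states give the same readings on $\cP$ exactly when their difference lies in $K(\cP)$. Every $\bc\in K(\cP)$ is such a difference, namely $\bc-\mathbf{0}$. Hence both conditions say that every $\bc\in K(\cP)$ vanishes on $\cD$. $\hfill\blacksquare$

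Thus Theorem 1 does not depend on (A). The graphical characterization does, so we now make (A) precise.

\textbf{Definition 2: (measured subnetwork)} A flow meter \emph{measures} its own edge, and an injection meter measures all the edges at its bus. A meter also measures the ends of those edges. The edges and buses measured by meters of $\cP$ form the subnetwork $\bar G(\cP)$, whose vertex set we denote by $\cV(\cP)$. Put $\cS=\cV(\cP)\setminus\{R\}$. The subnetwork is \emph{observable} if $\operatorname{rank}\bH_{\cP,\cS}=|\cS|$.

The matrix $\bH_{\cP}$ is zero outside the columns $\cS$. Therefore $\bar G(\cP)$ is observable exactly when every $\bc\in K(\cP)$ vanishes on $\cV(\cP)$.

\textbf{Lemma 1:} Let $\bb$ be generic, and let $\cP$ be a minimal set defending a nonempty $\cD$. Then $\bar G(\cP)$ contains $\cD\cup\{R\}$ and is observable.

\emph{Proof:} Neither the hypothesis nor the conclusion depends on which generic $\bb$ is used, so we take $\bb$ positive.

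\emph{Step 1: $\bar G(\cP)$ is connected and contains $\cD\cup\{R\}$.} Let $\cU$ consist of $R$ and the buses reachable from it along edges measured by $\cP$. A meter of $\cP$ measures either only buses in $\cU$ or only buses outside $\cU$. Let $\cQ$ be the set of meters of the first kind. Take any $\bx\in K(\cQ)$ and reset its entries outside $\cU$ to $1$. The result lies in $K(\cP)$, so it vanishes on $\cD$. Hence $\cD\subseteq\cU$, and $\bx$ vanishes on $\cD$. Thus $\cQ$ defends $\cD$, and minimality gives $\cQ=\cP$. Since $\cD$ is nonempty, it follows that $\cV(\cP)=\cU$.

\emph{Step 2: every $\bc\in K(\cP)$ vanishes on $\cV(\cP)$.} Suppose that some $\bc\in K(\cP)$ does not. By Step 1 and $c_R=0$, some edge $e=[u,w]$ measured by $\cP$ has $c_u>c_w$. Choose such an edge with $c_w$ as small as possible.

The set $\cP$ has no flow meter on $e$, because its reading on $\bc$ would be nonzero. Nor does $\cP$ have an injection meter at $w$. If it did, all edges at $w$ would be measured, none would lead to a value below $c_w$, and the reading would be negative. So the only meter of $\cP$ that measures $e$ is an injection meter $r$ at $u$.

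Increase $b_e$ by an amount $t>0$ small enough to preserve genericity. Then $\cP$ still defends $\cD$. The only row of $\bH_{\cP}$ that changes is the row of $r$, and its new value $\mathbf{h}$ satisfies
\begin{equation}
\mathbf{h}\bc=t(c_u-c_w)\neq 0.
\end{equation}
For any $\bx\in K(\cP\setminus\{r\})$, the vector
\begin{equation}
\bx-\frac{\mathbf{h}\bx}{\mathbf{h}\bc}\,\bc
\end{equation}
is annihilated by $\mathbf{h}$ and by all the unchanged rows of $\bH_{\cP}$. It therefore vanishes on $\cD$. So does $\bc$, and hence so does $\bx$. Thus $\cP\setminus\{r\}$ defends $\cD$, contrary to minimality. $\hfill\blacksquare$

\textbf{Remark 1:} Every defending set contains a minimal one. Theorem 1 and Lemma 1 therefore give (A) for generic $\bb$.

\subsection{Graphical equivalence of optimal protection}
\textbf{Definition 3: (measured Steiner tree)} A \emph{measured Steiner tree} for $\cD$ is a tree $T$ in $G$, together with a meter set $\cQ\subseteq\cM$, such that
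\begin{enumerate}
\item the vertex set of $T$ is $\cV(\cQ)$;
\item $T$ contains $\cD\cup\{R\}$;
\item there is a bijection from the edges of $T$ to $\cQ$ that maps each edge to a meter measuring it.
\end{enumerate}
The MMST problem of \cite{BZ} asks for such a tree with the fewest edges.

\textbf{Theorem 2:} Suppose that $\bb$ is generic and that each bus has at most one injection meter. Then $\cP$ defends a nonempty set $\cD$ if and only if $\cP$ contains the meter set of a measured Steiner tree for $\cD$.

\emph{Proof:} We begin with the \emph{if} part. Let $(T,\cQ)$ be a measured Steiner tree with $\cQ\subseteq\cP$, and put $\cS=\cV(\cQ)\setminus\{R\}$. It suffices to show that the square matrix $\bH_{\cQ,\cS}$ is nonsingular, since then $\cQ$ defends $\cS\supseteq\cD$. By genericity, we need only find one point of $\mathbb{R}^{\mathcal{E}}$ at which its determinant is nonzero. Take susceptance $1$ on the edges of $T$ and $0$ elsewhere.

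At this point, let $\bc\in K(\cQ)$, and let $F$ be the set of edges of $T$ whose ends have different values of $\bc$. An edge of $F$ carries a nonzero flow, yet the meter mapped to it reads zero. That meter must be an injection meter, and its bus must meet a second edge of $F$. This gives $|F|$ distinct buses of degree at least two in $F$. They use up all $2|F|$ edge ends, so the forest $F$ has no leaf and must be empty. Hence $\bc$ is constant on $T$, with value $c_R=0$. So $\bH_{\cQ,\cS}$ is nonsingular.

For the \emph{only if} part, we may take $\cP$ minimal. Put $\cS=\cV(\cP)\setminus\{R\}$. The columns of $\bH_{\cP,\cS}$ are independent by Lemma 1. Its rows are independent by minimality, because deleting a dependent row would not change $K(\cP)$. So $\bH_{\cP,\cS}$ is square and nonsingular.

Orient the edges arbitrarily. For $e=[u,w]$ in $\bar G(\cP)$, let $\mathbf{g}_e$ be the row vector, indexed by $\cS$, of the form $\theta_u-\theta_w$. By (\ref{readings}), the row of a meter is a linear combination of the vectors $\mathbf{g}_e$ of the edges that it measures. Expand $\det\bH_{\cP,\cS}$ by linearity in each row. Some term is nonzero, so we can choose for each $r\in\cP$ an edge $e(r)$ measured by $r$ such that the vectors $\mathbf{g}_{e(r)}$ are independent. The chosen edges are then distinct. They contain no cycle, since a signed sum of the vectors $\mathbf{g}_e$ around a cycle is zero. These $|\cS|$ edges therefore form a tree on the $|\cS|+1$ buses of $\cV(\cP)$, which include $\cD\cup\{R\}$ by Lemma 1. $\hfill\blacksquare$

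\textbf{Corollary 1:} Under the hypotheses of Theorem 2, the optimal solutions of (\ref{opt}) are exactly the meter sets of the solutions of the MMST problem. The same holds if the meters have arbitrary positive costs and both problems minimize total cost.

\emph{Proof:} The meter set of every measured Steiner tree defends $\cD$, and every defending set contains such a meter set. So the two families have the same cheapest members. With unit costs, the cost of a tree's meter set is its number of edges. $\hfill\blacksquare$

\textbf{Remark 2:} The case $\cD=\cI$ of Theorem 2 is the spanning tree theorem of \cite{KCD} for generic $\bb$. Its statement in \cite[Proposition 1]{BZ} also requires a tree edge with a flow meter to be mapped to that meter. This can always be arranged, because no other edge can use that meter.

\section{Discussions of Non-generic Susceptances}
Theorem 1 holds for all susceptances. In this section, we show that the graphical statements do not, and describe the defending sets that the trees miss.

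\subsection{A four-bus counterexample}
Take buses $1,2,3,4$ with $R=1$, and the five edges $[1,2]$, $[1,3]$, $[1,4]$, $[2,3]$, $[2,4]$, all of susceptance $1$. Let $r_1,r_2$ be injection meters at buses $1,2$, and let $r_3,r_4$ be flow meters on $[1,3]$, $[1,2]$, respectively. With columns indexed by buses $2,3,4$, the rows of $r_1,\dots,r_4$ are
\begin{equation}
\begin{pmatrix}
-1&-1&-1\\
3&-1&-1\\
0&-1&0\\
-1&0&0
\end{pmatrix}.
\end{equation}
The first three rows are independent, so the full network is observable in both of the following cases.

\emph{A defending set without a tree.} Let $\cM=\{r_1,r_2,r_3\}$ and $\cD=\{2\}$. The reading of $r_2$ minus that of $r_1$ is $4\theta_2$, so $\{r_1,r_2\}$ defends $\cD$. However, each of $r_1,r_2$ measures all four buses, and two readings cannot determine three angles. Hence no subset of $\{r_1,r_2\}$ gives an observable subnetwork containing bus $2$, and (A) fails. Moreover, every measured Steiner tree for $\cD$ uses $r_1$ or $r_2$, and so has three edges. The MMST problem returns three meters where two suffice.

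\emph{A tree that does not defend.} Let $\cM=\{r_1,\dots,r_4\}$ and $\cD=\{2,3,4\}$. Mapping $[1,4]$, $[2,3]$, $[1,2]$ to $r_1,r_2,r_4$ gives a solution of the MMST problem. Yet the error $(c_2,c_3,c_4)=(0,1,-1)$ changes none of these three readings.

\subsection{Fragility of the exceptional defending sets}
The saving in the first case comes from an exact cancellation, as in a balanced Wheatstone bridge. Our proof shows that every such saving depends on the exact value of some line parameter.

\textbf{Proposition 1:} In the model of Section II, let $\bb$ be positive but not necessarily generic, and let $\cP$ be a minimal set defending a nonempty $\cD$. If $\cP$ is not the meter set of a measured Steiner tree for $\cD$, then there is an edge $e$ such that $\cP$ ceases to defend $\cD$ after any nonzero change of $b_e$ alone.

\emph{Proof:} Suppose that every edge admits a change $t\neq 0$ after which $\cP$ still defends $\cD$. For positive $\bb$, the proof of Lemma 1 uses genericity only to obtain such a change, whose sign and size play no further role. So the conclusion of Lemma 1 holds. The \emph{only if} part of Theorem 2 makes no other use of genericity, and it produces a measured Steiner tree with meter set $\cP$. $\hfill\blacksquare$

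\section{Conclusions}
The equivalence of protection and observability in \cite{BZ} follows from linearity alone. The substance of the graphical characterization lies in the fact that, for generic susceptances, a minimal defending set determines every angle that it measures. We proved this by perturbing one line, and deduced the generic MMST equivalence without assuming the spanning tree theorem. For special susceptances, including equal ones, an MMST may use more meters than necessary or may fail to defend its terminals. A computed tree should therefore be checked against (\ref{rank}) with the actual line data.

\end{document}
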